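# A randomized approximation scheme for nonzero-sum Markov games under a probability criterion, with few players, few actions and public signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of equilibria in finite nonstationary $N$-person Markov games in which each player maximizes the probability that his reward, accumulated until a target set is reached, meets a goal. When rewards are written in binary, the number of vectors of remaining goals can be exponential in the size of the model. For fixed numbers of players and actions and every fixed $\epsilon>0$, we give a randomized algorithm that computes a history-dependent $\epsilon$-Nash equilibrium with public signals. Its running time is polynomial in the size of the data and in a horizon by which the target is reached with probability at least $1-\epsilon/4$. No signals are needed if every transition to a non-target state has probability at most $\epsilon^3/(300N)^2$. The proof rests on a policy improvement procedure whose number of rounds depends neither on the horizon nor on the number of states.

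## 1. Introduction

Since the work of Shapley [16], most algorithms for stochastic games have proceeded by dynamic programming on the state space. Under the probability criterion, a player is concerned with the chance that his total reward reaches a goal, so the state must be enlarged by the remaining goals of all the players. This causes little difficulty in existence proofs, but it is the main obstacle to computation.

For the nonzero-sum probability criterion, Huang and Guo [9] prove the existence of a Nash equilibrium in stationary models. Guo and Wen [6] treat nonstationary models and raise the problem of computing $\epsilon$-Nash equilibria efficiently. Their algorithm enumerates policies on a grid, and its bound on the number of candidates is exponential in the truncation horizon. Wen et al. [18] give error bounds for zero-sum games with stopping. For a single player, exact threshold questions are already PSPACE-hard [7]. On the side of existence, Yin [19] has recently obtained $\epsilon$-equilibria for all bounded Borel payoffs, with finite action sets and countably many states.

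The general methods for large games do not give a polynomial algorithm either. Backward induction on the enlarged state is polynomial in the magnitude of integer rewards, hence exponential in their length. Sparse sampling [11] avoids the state space but is exponential in the horizon. Threats give polynomial algorithms for two-player repeated games [12], where there is no state. For a single decision maker who only chooses when to stop, nested simulation is polynomial in the horizon at each fixed accuracy [5]. We know of no result of this last kind for nonzero-sum games with simultaneous moves.

This paper gives such a result. Fix the accuracy and the numbers of players and actions.

* For every finite model, an $\epsilon$-Nash equilibrium with public signals can be computed in randomized time polynomial in the size of the data and the truncation horizon (Theorem 3(a)). Public signals are the usual payoff-irrelevant random variables seen by all players, as in [14]. There are no private recommendations.
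* If the transition probabilities to non-target states are at most $\epsilon^3/(300N)^2$, the same holds for ordinary $\epsilon$-Nash equilibria, as defined in [6] (Theorem 3(b)). This bound does not depend on the horizon.
* Both statements follow from a general reduction (Theorem 2). Under the same restrictions, it computes an equilibrium of any finite-horizon game with perfect monitoring from subroutines for its approximate minmax values and punishments. The game may have exponentially many states.

The equilibria are history-dependent and need not be subgame perfect. The degree of the polynomial is very large, so the result concerns complexity rather than numerical practice.

The construction starts from the profile of Solan and Vieille [17], in which the players use one-period equilibria with minmax values as continuation payoffs. Threats deter visible deviations from this profile. However, a player who randomizes may prefer one of his actions and favor it unnoticed. Following Yin [19], we measure this defect by the variance that a player's own action contributes to his payoff. The idea of setting this cost against the variance of the whole payoff vector also appears there. Our Lemma 2 is an efficient version of his monitoring lemma, with likelihood ratios in the spirit of Alon et al. [2]. We also borrow small policy steps from [10], monotone rounding from [8], fixed simulation seeds from [13], and the use of noise in place of public signals from [4].

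The new step is Theorem 1, which makes the defect small at all states at once, in a number of rounds independent of the horizon. The proofs use none of the results just cited.

Section 2 describes the model, and Section 3 contains the assumptions and preliminary facts. Section 4 proves the improvement theorem. Section 5 turns its output into an equilibrium. Section 6 gives the algorithm, and Section 7 gives two examples.

## 2. The game model

Let $I=\{1,\dots,N\}$. As in [6], the model is
$$\{S_n,\ D,\ A_n^k(i),\ p_n(j|i,a),\ r_n^k(i,a)\}_{n\ge0},$$
where

* $S_n$ is the finite state space at time $n$, and $D\subseteq\bigcap_nS_n$ is the target set;
* $A_n^k(i)$ is the action set of player $k$, identified with a nonempty subset of $\{1,\dots,M\}$;
* $p_n(j|i,a)$ is the rational transition probability under the action profile $a$;
* $r_n^k(i,a)$ is the rational reward of player $k$, which may have either sign.

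We take $N,M\ge2$. The players know the initial goal vector $\lambda\in\mathbb Q^N$ and observe all states $X_n$ and past action profiles $Y_n$. A policy assigns a mixed action to each history. Given the history, the players randomize independently. With $\tau_D=\inf\{n:X_n\in D\}$, the criterion of player $k$ under a multipolicy $\pi$ is
$$F^k(i,\lambda,\pi)=\mathbb P^\pi_{(i,\lambda)}\Big(\sum_{n<\tau_D}r_n^k(X_n,Y_n)\ge\lambda^k\Big).$$
Any measurable convention may be used on $\{\tau_D=\infty\}$.

**Definition 1.** A multipolicy $\pi$ is an *$\epsilon$-Nash equilibrium* if
$$F^k(i,\lambda,[\pi^{-k},\tilde\pi^k])\le F^k(i,\lambda,\pi)+\epsilon$$
for all $(i,\lambda)\in S_0\times\mathbb Q^N$, all $k\in I$ and all policies $\tilde\pi^k$.

In the game *with public signals*, a string of $m$ independent fair bits is shown to all players before they act in each period. It affects neither rewards nor transitions. Policies, including deviations, may depend on the signals seen so far. Equilibrium is defined by the same inequality.

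Throughout, $\epsilon\le1/2$ is the reciprocal of an integer. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm.

## 3. Preliminaries

**Assumption A.** An integer $T\ge1$ is given such that $\mathbb P^\pi_{(i,\lambda)}(\tau_D>T)\le\epsilon/4$ for all $i,\lambda,\pi$.

By conditioning on the signals, the same bound then holds in the game with signals. Assumption A is satisfied if $p_n(D|i,a)\ge\beta_n$ and $\prod_{n<T}(1-\beta_n)\le\epsilon/4$. Under the uniform bound $\beta_n\ge\beta>0$ used for the algorithm of [6], one can take $T=\lceil\beta^{-1}\ln(4/\epsilon)\rceil$.

The input consists of the data of the first $T$ periods, written in binary. The next assumption is used only to dispense with signals.

**Assumption B.** $p_n(j|i,a)\le\epsilon^3/(300N)^2$ for all $n<T$, all $i,j\notin D$ and all $a$.

We work in a more general setting. A *layered game* has a finite set $V$ of nodes, divided into layers $0,\dots,T$. The nodes of layer $0$ are *initial*. Some nodes, including all those of layer $T$, are *leaves* and carry a payoff $u(v)\in[0,1]^N$. At any other node $v$, each player chooses one of at most $M$ actions, and play moves to the next layer according to $P(\cdot|v,a)$. Nodes and actions are observed. An equilibrium must satisfy its inequality from every initial node.

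A *product action* $x=(x^k)$ is a profile of independent mixed actions. For a function $\varphi$ on $V$, put
$$\varphi[v,x]=\sum_a x(a)\sum_{v'}P(v'|v,a)\varphi(v').$$
We write $\varphi[v,x^{-k},d]$ when player $k$ uses the pure action $d$. Let $\operatorname{Var}^k_{v,x}\varphi$ be the variance of $\varphi[v,x^{-k},d]$ when $d$ has law $x^k$. It is at most the variance $\operatorname{Var}_{v,x}\varphi$ of $\varphi(v')$ under $x$.

**Definition 2.** A system of *$\nu$-labels* consists of a function $B:V\to[0,1]^N$, equal to $u$ on the leaves, and product actions $\chi^k(v)$, with the following properties. Put $\bar B^k(v,x)=\max_dB^k[v,x^{-k},d]$. At every non-leaf $v$ and for every $k$,
$$\bar B^k(v,x)\ge B^k(v)\ \text{ for all product actions }x,\qquad \bar B^k(v,\chi^k(v))\le B^k(v)+\nu. \tag{1}$$

Thus, by using $\chi^k$ from $v$ onward, the opponents hold player $k$ to $B^k(v)+T\nu$.

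Let $Q=\lceil4NM/\nu\rceil$. A *grid action* is a product action whose individual probabilities are multiples of $1/Q$. Each mixed action can be rounded to this grid within $\ell_1$-distance $M/Q$, without enlarging its support. Rounding a Nash equilibrium shows that every one-period game with payoffs in $[-2,2]$ has a grid action in which every action used is within $\nu$ of a best response. We call the first one in a fixed order the *grid equilibrium*. It is found by testing at most $(Q+1)^{NM}$ candidates.

**Proposition 1.** *Fix $N$ and $M$. Under Assumption A, the model determines a layered game with the following properties.*

*(a) Each of its $\epsilon/2$-Nash equilibria, with or without signals, gives an $\epsilon$-Nash equilibrium of the same kind in the model.*

*(b) It has $\nu$-labels that can be evaluated at any node in time polynomial in the input length and $1/\nu$.*

*Proof.* (a) Scale rewards and goals so that the rewards before time $T$ are integers, of absolute value at most $\bar r$. Round each initial goal up to an integer and clip it to $[-T\bar r,T\bar r+1]$. This does not change whether the reward accumulated before $\tau_D\wedge T$ meets the goal.

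The nodes are the triples $(n,i,\lambda)$ with $n\le T$, $i\in S_n$, $\lambda\in\mathbb Z^N$ and $|\lambda|_\infty\le(T+n)\bar r+1$. Such a node is a leaf if $i\in D$ or $n=T$, and then $u^k=\mathbb I_{\{\lambda^k\le0\}}$. Otherwise it leads to $(n+1,j,\lambda-r_n(i,a))$ with probability $p_n(j|i,a)$. Policies are extended by fixed actions from time $T$ on.

Under every multipolicy, the payoffs in the two games differ by at most $\epsilon/4$. This proves (a).

(b) Proceed backward. Let $\chi^k(v)$ minimize $\bar B^k(v,\cdot)$ over grid actions, and put
$$B^k(v)=Q^{-1}\big(\lfloor Q\,\bar B^k(v,\chi^k(v))\rfloor-NM\big)^+.$$
Rounding $x$ changes $\bar B^k(v,x)$ by at most $NM/Q$, and $(NM+1)/Q\le\nu$. Hence (1) holds.

By induction, $B^k(n,i,\lambda)$ depends on $\lambda$ only through $\lambda^k$, and is nonincreasing in $\lambda^k$. It takes at most $Q+1$ values. For each $(k,n,i)$ it is therefore described by at most $Q$ breakpoints. These are found by binary search from the breakpoints of the next layer. ∎

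For a layered game and an accuracy $\epsilon$, we use the constants
$$b=\frac{\epsilon^3}{(100N)^2},\qquad C=\frac{100N}{\epsilon^2},\qquad \Gamma=\frac{20(M+4)^2}{b},\qquad \kappa_0=\frac{\epsilon}{20M},$$
$$\delta_0=\kappa_0(5\Gamma)^{-M^N},\qquad \delta_{j+1}=\frac{b\,\delta_j^3}{48CN}\quad(0\le j\le N).$$
Let $t$ be the largest power of $1/2$ not exceeding $\delta_{N+1}$, and put
$$R=t^{-2},\qquad \zeta=\frac{t^2}{10},\qquad \nu=\frac{t}{10T},\qquad \omega=\frac b{2T}. \tag{2}$$
Among these constants only $\nu$ and $\omega$ depend on $T$. For fixed $N$ and $M$, the number $R$ is bounded by a polynomial in $1/\epsilon$.

The next lemma gives a player a slight preference among his actions. He then mixes only to the extent that his payoff has a large second moment.

**Lemma 1.** *Let $f$ map the action profiles at a node into $[-1,1]$, and let $k\in I$.*

*(a) There is $\kappa\in\{\kappa_0(5\Gamma)^{-j}:0\le j\le M^N\}$ such that no $|f(a)|$ lies in $(\kappa/5,\Gamma\kappa]$.*

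*(b) Fix such a $\kappa$. Let $x$ be a product action in which every action used by $k$ is within $\nu$ of a best response for the payoff $f(a)+\kappa a^k$. Then*
$$\max_df(x^{-k},d)\le f(x)+\epsilon/20.$$
*Moreover, if $|f'-f|\le2\delta_0$ everywhere, then the variance of $f'(x^{-k},d)$ for $d\sim x^k$ is at most $\frac b4\sum_ax(a)f(a)^2$.*

*Proof.* (a) The $M^N+1$ intervals are disjoint, and there are at most $M^N$ profiles.

(b) Write $F(d)=f(x^{-k},d)$, and note that $\nu\le\kappa/5$ and $\delta_0\le\kappa$. If $d'$ is used, then $F(d)\le F(d')+M\kappa$ for every $d$. This gives the first assertion.

Two distinct actions that are used satisfy
$$4\kappa/5\le|F(d)-F(d')|\le M\kappa.$$
Hence there is a used action $d_0$ such that every other used action $d$ has $|F(d)|\ge2\kappa/5$. For such a $d$, the profiles with $|f|>\kappa/5$ contribute at least $\kappa/5$ to the mean of $|f|$ under $(x^{-k},d)$. On these profiles $|f|>\Gamma\kappa$. Consequently
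$$\sum_ax(a)f(a)^2\ge(1-x^k(d_0))\,\Gamma\kappa^2/5.$$
The variance in question is at most the mean squared distance from $f'(x^{-k},d_0)$. This is at most $(1-x^k(d_0))(M+4)^2\kappa^2$. Finally, $5(M+4)^2/\Gamma=b/4$. ∎

## 4. The improvement theorem

In this section and the next, we fix a layered game with $\nu$-labels.

**Definition 3.** Plans, their payoffs $z$ and their costs $c$ are defined backward. A leaf $v$ has only the empty plan, with $z=u(v)$ and $c=0$.

A *move* $\mu$ at a non-leaf $v$ consists of a product action $x$ and a plan for each successor $v'$. Regard the payoffs and costs of these plans as functions $z,c$ of $v'$, and put
$$z(\mu)=z[v,x],\qquad s(\mu)=\sum_k\operatorname{Var}^k_{v,x}z^k,\qquad c(\mu)=s(\mu)+c[v,x].$$
A *plan* at $v$ is a finite public lottery over moves at $v$. Its payoff and cost are the corresponding averages.

The move $\mu$ is *safe* if $\bar B^k(v,x)\le z^k(\mu)+\epsilon/4$ for all $k$. A plan is safe if all its moves, at every depth, are safe. A *system* $\sigma=(\sigma_v)$ assigns a plan to every node.

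Along a plan, each player's continuation payoff is a martingale in $[0,1]$. By orthogonality of its increments, every plan has cost at most $N/4$.

We seek a safe system of small cost. For a plan at $v$ with payoff $z$ and cost $c$, define the potential
$$\Phi_v=c+\psi_v(z),\qquad \psi_v(z)=b|z|^2+C\,|(B(v)-z)^+|^2.$$
The gradient of $\psi_v$ is $2bz-2C(B(v)-z)^+$. It is $4C$-Lipschitz, and for $z,y\in[0,1]^N$,
$$|\psi_v(z)-\psi_v(y)|\le2CN|z-y|_\infty. \tag{3}$$
At a leaf, $\Phi_v\le bN$.

**The initial system.** Let $\sigma^0$ play, at every non-leaf $v$, the grid equilibrium of the game with payoffs $B^k[v,a]$. By (1),
$$B^k[v,x]\ge\bar B^k(v,x)-\nu\ge B^k(v)-\nu.$$
Backward induction gives $z^k(\sigma^0_v)\ge\bar B^k(v,x)-T\nu\ge B^k(v)-T\nu$. So $\sigma^0$ is safe, and
$$\Phi_v(\sigma_v^0)\le N/4+bN+CN(T\nu)^2\le N. \tag{4}$$

**One round.** Let $\sigma$ be a system. Let $y:V\to[0,1]^N$ be equal to $u$ on the leaves; it will be an estimate of the payoffs of $\sigma$. Put
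$$w=(B-y)^+,\qquad \ell=y+w=\max(y,B).$$
For each non-leaf $o$, called the *anchor*, define a new plan $\sigma'_o$ as follows.

1. Take the least $j\in\{0,\dots,N\}$ such that no $w^k(o)$ lies in $(\delta_{j+1},\delta_j]$. Write $\delta=\delta_j$ and $\delta'=\delta_{j+1}$. Player $k$ is *tight* if $w^k(o)>\delta$, and *slack* if $w^k(o)\le\delta'$. Let $\mathcal R$ be the set of non-leaves $v$ with
$$|y(v)-y(o)|_\infty\le\delta\quad\text{and}\quad|w(v)-w(o)|_\infty\le\delta.$$

2. For $v\in\mathcal R$, let $x(v)$ be the grid equilibrium of the following game. A tight player $k$ receives $\ell^k[v,a]$. A slack player $k$ receives $f^k_v(a)+\kappa a^k$, where
$$f_v^k(a)=\sum_{v'\notin\mathcal R}P(v'|v,a)\big(y^k(v')-y^k(o)\big)$$
and $\kappa$ is the largest number given by Lemma 1(a) for $f^k_v$.

3. Let $q(v)$ be the probability under $x(v)$ that the next node is outside $\mathcal R$. Let $\alpha(v)\in[0,1]$ be the first dyadic number, in order of length, such that
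$$\tfrac\delta2(1-\alpha(v))\le\alpha(v)q(v)\le\delta(1-\alpha(v)). \tag{5}$$
Define plans $\rho_v$ backward. For $v\notin\mathcal R$, put $\rho_v=\sigma_v$. For $v\in\mathcal R$, the plan $\rho_v$ makes the move $(x(v),(\rho_{v'})_{v'})$ with probability $\alpha(v)$, and follows $\sigma_v$ otherwise.

4. Let $\sigma'_o$ follow $\rho_o$ with probability $t$, and $\sigma_o$ otherwise.

All the objects in steps 1–3 depend on the anchor.

**Theorem 1 (Improvement theorem).**

*(a) Let $2bN\le\gamma\le N$. Suppose that $\sigma$ is safe, and that $\Phi_v(\sigma_v)\le\gamma$ and $|y(v)-z(\sigma_v)|_\infty\le\zeta$ for all $v$. Then $\sigma'$ is safe, and $\Phi_o(\sigma'_o)\le\gamma-Nt^2$ at every non-leaf $o$.*

*(b) Starting from $\sigma^0$, perform $R$ rounds, each with a payoff estimate of accuracy $\zeta$. The resulting system $\sigma^R$ is safe, and $c(\sigma^R_v)\le2bN$ for all $v$.*

*Proof.* (a) Fix the anchor $o$.

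*Step 1: the run.* We call the part of $\rho_v$ that precedes the return to $\sigma$ the *run* from $v$. Let $e$ be the node at which $\sigma$ takes over. The run *stops* if $e\in\mathcal R$, and *exits* otherwise. We write $\mathbb E_v$ for its expectation, and $\mathbb E=\mathbb E_o$.

At a visit to a node of $\mathcal R$, the run stops with probability $1-\alpha$ and exits with probability $\alpha q$. Summing (5) over the visits gives
$$\delta/3\le\mathbb P_v(\text{exit})\le\delta\qquad(v\in\mathcal R). \tag{6}$$
Put $Y(v)=\mathbb E_vy(e)$. Then $Y=y$ outside $\mathcal R$, and $|Y(v)-y(o)|_\infty\le2\delta$ on $\mathcal R$. Also
$$z(\rho_v)=Y(v)+E(v),\qquad E(v):=\mathbb E_v[z(\sigma_e)-y(e)],\qquad |E(v)|_\infty\le\zeta. \tag{7}$$
In particular, $|z(\rho_v)-y(v)|_\infty\le3\delta+\zeta$ for all $v$.

*Step 2: safety.* Since $\Phi_v\le N$, we have $B(v)\le z(\sigma_v)+\sqrt{N/C}$ in each coordinate. Therefore
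$$B\le\ell\le y+\epsilon/10+\zeta.$$
Consider the new move at $v\in\mathcal R$, with $x=x(v)$. For a tight player,
$$\bar B^k(v,x)\le\ell^k[v,x]+\nu\le y^k[v,x]+\epsilon/10+\zeta+\nu.$$
For a slack player, $|y^k[v,a]-y^k(o)-f_v^k(a)|\le\delta$. So Lemma 1 gives
$$\bar B^k(v,x)\le y^k[v,x]+\epsilon/20+2\delta+\epsilon/10+\zeta.$$
By Step 1, in both cases $\bar B^k(v,x)$ exceeds the payoff of the move by at most $3\epsilon/20+5\delta+2\zeta+\nu\le\epsilon/4$. The old moves keep their continuations. Hence $\sigma'_o$ is safe.

*Step 3: the cost of a slack player.* For a function $\varphi$ on $V$, define the seminorm $\|\varphi\|_k$ by
$$\|\varphi\|_k^2=\mathbb E\sum_v\alpha(v)\operatorname{Var}^k_{v,x(v)}\varphi.$$
Here and below, the sum is over the nodes of $\mathcal R$ visited by the run from $o$. By (7),
$$c(\rho_o)=\mathbb E\,c(\sigma_e)+\sum_k\|Y^k+E^k\|_k^2. \tag{8}$$
If $\varphi(v)=\mathbb E_v\varphi_0(e)$, orthogonality of martingale increments gives $\|\varphi\|_k^2\le\operatorname{Var}\varphi_0(e)$. In particular, $\|E^k\|_k\le\zeta$.

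Write $\Delta y=y(e)-y(o)$, and define $\Delta w$ and $\Delta\ell$ likewise.

Let $k$ be slack. By Step 1, $|Y^k[v,a]-y^k(o)-f_v^k(a)|\le2\delta$. Lemma 1 and Jensen's inequality give
$$\|Y^k\|_k^2\le\frac b4\,\mathbb E\sum_v\alpha(v)\sum_ax(v)(a)f_v^k(a)^2\le\frac b4\,\mathbb E\big[(\Delta y^k)^2\,\mathbb I_{\{\text{exit}\}}\big].$$
Hence
$$\|Y^k+E^k\|_k^2\le\tfrac b2\,\mathbb E(\Delta y^k)^2+2\zeta^2. \tag{9}$$

*Step 4: the cost of a tight player.* Let $k$ be tight. On $\mathcal R$ we have $w^k>0$, and hence $\ell^k=B^k$. Since $\ell^k\ge B^k$ everywhere, (1) yields
$$g(v):=\ell^k[v,x(v)]-\ell^k(v)\ge-\nu\qquad(v\in\mathcal R).$$
Put $G(v)=\mathbb E_v\ell^k(e)-\ell^k(v)$. This function vanishes outside $\mathcal R$. The values of $\ell^k$ on $\mathcal R$ differ by at most $4\delta$, so (6) gives $|G|\le5\delta$. With $\bar G(v)=G[v,x(v)]$, we have $G=\alpha(g+\bar G)$ on $\mathcal R$. Thus
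$$\mathbb E\Delta\ell^k=G(o)=\mathbb E\sum_v\alpha(v)g(v)\ge-T\nu. \tag{10}$$

Now telescope $G^2$ along the run, giving it the value zero once the run has ended:
$$\mathbb E\sum_v\Big(\alpha(v)\,(G^2)[v,x(v)]-G(v)^2\Big)=-G(o)^2\le0.$$
Using $\operatorname{Var}^k\le\operatorname{Var}$ and $\alpha^2\le\alpha$, we obtain
$$\|G\|_k^2\le\mathbb E\sum_v\big(G^2-\alpha^2\bar G^2\big)(v)=\mathbb E\sum_v\big(\alpha g\,(G+\alpha\bar G)\big)(v)\le10\delta\,(\mathbb E\Delta\ell^k+2T\nu).$$
The last step uses $|g|\le g+2\nu$ and (10).

The actions used by $k$ give values of $\ell^k$ within $\nu$ of each other, so $\|\ell^k\|_k^2\le T\nu^2$. Since $Y^k(v)=\ell^k(v)+G(v)-\mathbb E_vw^k(e)$, it follows that
$$\|Y^k+E^k\|_k^2\le4T\nu^2+40\delta\,(\mathbb E\Delta\ell^k+2T\nu)+4\,\mathbb E(\Delta w^k)^2+4\zeta^2. \tag{11}$$

*Step 5: the potential pays for these costs.* Expanding the squares and using $\Delta y=\Delta\ell-\Delta w$ gives the identity
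$$\psi_e(y(e))-\psi_o(y(o))-\nabla\psi_o(y(o))\cdot\Delta y=b|\Delta y|^2+C|\Delta w|^2+2C\,w(o)\cdot\Delta\ell. \tag{12}$$
For a slack player, $2Cw^k(o)\,\mathbb E\Delta\ell^k\ge-2C\delta'$. For a tight player, (10) and $C\ge20$ give
$$2Cw^k(o)\,\mathbb E\Delta\ell^k\ge40\delta\,(\mathbb E\Delta\ell^k+2T\nu)-4CT\nu.$$
Define
$$\Theta=c(\rho_o)+\psi_o(y(o))+\nabla\psi_o(y(o))\cdot\mathbb E\Delta y.$$
We combine (8), (9), (11), (12) and the last two bounds. Since $C-4\ge b/2$ and $4CT\nu+4T\nu^2+4\zeta^2\le Ct$, we get
$$\Theta\le\mathbb E\Big[c(\sigma_e)+\psi_e(y(e))-\tfrac b2\big(|\Delta y|^2+|\Delta w|^2\big)\Big]+2CN\delta'+CNt.$$

By (3), the expression in square brackets is always at most $\gamma+2CN\zeta$. On an exit, this bound improves by $b\delta^2/2$. Indeed, either $|\Delta y|^2+|\Delta w|^2>\delta^2$, or $e$ is a leaf and has potential at most $bN\le\gamma-bN$.

By (6), the expected improvement is at least $b\delta^3/6=8CN\delta'$. As $t\le\delta'$,
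$$\Theta\le\gamma+2CN\zeta-5CNt. \tag{13}$$

*Step 6: mixing.* The payoff of $\sigma'_o$ is within $\zeta$ of $y(o)+t\,\mathbb E\Delta y$ in each coordinate. By (3), the Lipschitz bound on $\nabla\psi_o$, and (13),
$$\begin{aligned}\Phi_o(\sigma_o')&\le(1-t)\big(c(\sigma_o)+\psi_o(y(o))\big)+t\Theta+2CNt^2+2CN\zeta\\&\le\gamma+4CN\zeta-3CNt^2\ \le\ \gamma-Nt^2.\end{aligned}$$

(b) By (4), part (a) and induction, the system after $l$ rounds is safe and has potential at most $\max\{2bN,\,N-lNt^2\}$ at every node. Take $l=R$, and use $c\le\Phi_v$. ∎

## 5. From plans to equilibria

Let $\pi$ be any multipolicy in the layered game, with or without signals. A history $h$ now includes the current signal, if there is one. Write $v(h)$ for its last node, $x(h)$ for the prescribed product action, and $z(h)$ for the continuation payoff under $\pi$.

The bracket and variance notation extends to functions of histories, with the next signal included in the average. For a nonterminal $h$, put
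$$s^+(h)=\sum_k\Big\{\operatorname{Var}^k_{h,x(h)}z^k+\Big(\big(\bar B^k(v(h),x(h))-z^k(h)-\epsilon/4\big)^+\Big)^2\Big\}.$$
Let $c^+(h)$ be the expected sum of $s^+$ from $h$ onward. For the multipolicy of a safe plan, $c^+(h)$ is the cost of the move selected at $h$.

Suppose that we have estimates $\hat z\in[0,1]^N$ and $\hat c$, within $\omega$ of $z$ and $c^+$ in each coordinate at every history. Along a play $h_0,a_0,h_1,\dots$, write $x_n=x(h_n)$ and define
$$W^k_0=0,\qquad W^k_{n+1}=W^k_n+\hat z^k[h_n,x_n^{-k},a_n^k]-\hat z^k[h_n,x_n],$$
$$U(h_n)=\sum_k(W_n^k)^2+\hat c(h_n)+6N\omega(T+1-n),$$
$$L_0^k=1,\qquad L^k_{n+1}=L^k_n\,\frac{U[h_n,x_n^{-k},a_n^k]}{U(h_n)}.$$
Note that $U(h_n)>(W_n^k)^2+c^+(h_n)\ge0$.

Put $H=8N/\epsilon$. Player $k$ *raises an alarm* when $L^k$ exceeds $H$. The *monitored multipolicy* $\pi^*$ follows $\pi$ until the first alarm. From the next period on it follows $\chi^k$, where $k$ is the least player who raised that alarm.

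**Lemma 2.** *If $\mathbb E\,c^+(h_0)\le11bN$ at an initial node, then $\pi^*$ is an $\epsilon$-Nash equilibrium from that node.*

*Proof.* Under $x_n^k$, the increment of $W^k$ has mean zero and second moment at most $\operatorname{Var}^k_{h_n,x_n}z^k+4\omega$. Therefore
$$U[h_n,x_n]-U(h_n)\le\big(s^+(h_n)+4N\omega\big)+\big(-s^+(h_n)+2\omega\big)-6N\omega\le0.$$
The factor that updates $L^k$ depends only on $h_n$ and $a_n^k$. So $L^k$ is a nonnegative supermartingale while $k$ follows $\pi^k$, whatever the others do. Such a player raises an alarm with probability at most $1/H$. In particular, $\pi^*$ pays player $k$ at least $\mathbb Ez^k(h_0)-N/H$.

Now let $k$ deviate. We may assume that he uses a pure policy. Ignoring the alarms of the other players changes his payoff by at most $N/H$, so we ignore them.

Let $\tau$ be the first $n$ such that $h_n$ is terminal or his action at $h_n$ would raise an alarm. Up to $\tau$, the process $U(h_n)/L^k_n$ is a martingale, by the definition of $L^k$. Since $L^k_\tau\le H$,
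$$\mathbb EU(h_\tau)\le H\,\mathbb EU(h_0)\le H(11bN+13NT\omega)\le18HbN.$$
Up to $\tau$, the process $z^k(h_n)-W_n^k$ has drift at most $2\omega$ per period.

His conditional payoff at $h_\tau$ is $z^k(h_\tau)$ if $h_\tau$ is terminal. Otherwise it is at most
$$\bar B^k(v(h_\tau),x_\tau)+T\nu\le z^k(h_\tau)+\epsilon/4+\sqrt{c^+(h_\tau)}+T\nu.$$
Finally, $W^k_\tau+\sqrt{c^+(h_\tau)}\le\sqrt{2U(h_\tau)}$. By Jensen's inequality, his total gain is at most
$$\sqrt{36HbN}+\frac\epsilon4+(T\nu+2T\omega)+\frac{2N}H.$$
Each of these four terms is at most $\epsilon/4$. ∎

We next remove the signals. Consider a plan whose lotteries are implemented by $m$-bit signals. Let $\theta$ map signal-free histories to $\{0,1\}^m$, and let $\pi_\theta$ follow the plan with $\theta(h)$ in place of the signal at $h$. For each $\theta$, this is an ordinary multipolicy. The function $\theta$ is known to all players, including a deviator.

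**Lemma 3.** *Suppose that $P(v'|v,a)\le b$ whenever $v'$ is not a leaf. Take a safe plan at an initial node $v_0$ with cost at most $2bN$. If the values of $\theta$ are uniform and $2T$-wise independent, then the cost $c^+_\theta$ of $\pi_\theta$ satisfies $\mathbb E\,c_\theta^+(v_0)\le5bN$.*

*Proof.* Let $\sigma(h)$ be the plan in force at $h$ before its lottery. Let $\mu(h)$ be the move selected, with product action $x$, and let $z_\theta(h)$ be the continuation payoff of $\pi_\theta$. Put
$$\eta^k(h)=z^k_\theta(h)-z^k(\sigma(h)),\qquad \Xi^k(h)=\sum_ax(a)\Big(\sum_{v'}P(v'|v(h),a)\,\eta^k(h,a,v')\Big)^2.$$
Both are zero at terminal histories. Jensen's inequality gives
$$\big(z^k_\theta(h)-z^k(\mu(h))\big)^2\le\Xi^k(h). \tag{14}$$
The variance term of player $k$ in $s^+_\theta(h)$ is at most twice his term in $s(\mu(h))$, plus $2\Xi^k(h)$. Since $\mu(h)$ is safe, (14) bounds his other term. Hence
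$$s^+_\theta(h)\le2s(\mu(h))+3\sum_k\Xi^k(h). \tag{15}$$

The expected sum of the right side along the play expands into terms that each involve the values of $\theta$ on at most two plays. We may therefore compute it as if all values of $\theta$ were independent. The play and the signals on it then have the same joint law as under the original plan.

Condition on the signals along $h$. The variables $\eta^k(h,a,v')$ for different $v'$ are independent and have mean zero. They vanish when $v'$ is a leaf. Thus
$$\mathbb E\,\Xi^k(h_n)\le b\,\mathbb E\,\eta^k(h_{n+1})^2.$$
At a nonterminal history, conditioning also on its own signal and using (14) gives
$$\mathbb E\,\eta^k(h_{n+1})^2\le\mathbb E\big(z^k(\mu(h_{n+1}))-z^k(\sigma(h_{n+1}))\big)^2+\mathbb E\,\Xi^k(h_{n+1}).$$
The first terms on the right are second moments of distinct increments of a martingale in $[0,1]$. Their sum is at most $1/4$.

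So $S^k=\mathbb E\sum_n\Xi^k(h_n)$ satisfies $S^k\le b(1/4+S^k)$, which gives $S^k\le b/3$. Summing (15) yields $\mathbb E\,c^+_\theta(v_0)\le4bN+bN$. ∎

## 6. An algorithm

A layered game with labels has *size* $\mathcal L\ge\max\{T,2\}$ if its nodes are $\mathcal L$-bit strings and a subroutine returns the following data of any node in at most $\mathcal L$ bits:

* its payoff, if it is a leaf;
* otherwise, its action sets, its successors with their rational probabilities, $B(v)$, and the actions $\chi^k(v)$.

A call to the subroutine counts as one step.

> **Algorithm A.**
>
> **Step I. Parameters.** Compute the constants in (2).
>
> **Step II. Improvement.** For $l=0,\dots,R-1$, draw a fresh list of random seeds. Let $y_l(v)$ be the average payoff of the plays of $\sigma^l_v$ simulated from these seeds. Define $\sigma^{l+1}$ from $(\sigma^l,y_l)$ by one round.
>
> **Step III. Signals.** With signals, let $\pi$ be the multipolicy of $\sigma^R$. Without signals, draw $2\mathcal L+1$ independent functions $\theta$ as in Lemma 3, and consider the multipolicies $\pi_\theta$.
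>
> **Step IV. Monitoring.** Draw fresh seeds to define $\hat z$ and $\hat c$ for each multipolicy of Step III. Without signals, let $\pi$ use, from each initial node, the $\pi_\theta$ with the least $\hat c$ there. Output $\pi^*$.

Only the seeds and the functions $\theta$ are stored. Every other object is evaluated recursively when it is needed.

**Theorem 2.** *Fix $N$ and $M$. There is a constant $K$ with the following property. Given a layered game with $\nu$-labels, of size $\mathcal L$, Algorithm A runs in time $\mathcal L^{\epsilon^{-K}}$. It outputs a deterministic program that computes the mixed actions of $\pi^*$ at any history within the same time bound. With probability at least $1-2^{-\mathcal L}$:*

*(a) the version with signals gives an $\epsilon$-Nash equilibrium with public signals of polynomial length;*

*(b) if $P(v'|v,a)\le\epsilon^3/(100N)^2$ for all non-leaves $v'$, the version without signals gives an $\epsilon$-Nash equilibrium.*

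*Proof.* In this proof, "polynomial" means bounded by a polynomial in $\mathcal L$ and $1/\epsilon$ that depends only on $N$ and $M$. The numbers $R$, $Q$, $1/\zeta$ and $1/\omega$ are polynomial.

*Representation.* A move is specified by its node, its round and its anchor. Each lottery in the construction has at most $R+1$ moves.

If $q(v)=0$, then $\alpha(v)=1$. Otherwise $q(v)\ge Q^{-N}2^{-\mathcal L}$, and (5) defines an interval of length at least $\delta q(v)/6$. So $\alpha(v)$ has polynomially many binary digits. Since $t$ is dyadic too, all lotteries are implemented exactly by signals of a polynomial length $m$.

For $\theta$, take $m$ bits of the value of a random polynomial of degree less than $2T$. The polynomial is over a field of characteristic two large enough to encode histories and signals. Its description has polynomial length.

*Accuracy.* A seed is a string of fair bits of polynomial length. It simulates a play by inversion of distribution functions, with an exponentially small error in total variation.

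Condition on the seeds of earlier rounds. Then $\sigma^l$ is fixed and the new seeds are independent of it. There are at most $2^{\mathcal L}$ nodes. By Hoeffding's inequality and a union bound, polynomially many seeds make $y_l$ accurate to $\zeta$ at all nodes simultaneously, except with exponentially small probability.

The number of histories is at most exponential in a polynomial. The same argument therefore gives $\hat z$ to accuracy $\omega'=\omega/(12NT)$ at all histories. Substituting $\hat z$ for $z$ changes $s^+$ by at most $6N\omega'$, and its sum along a play by at most $\omega/2$. This sum lies in $[0,2NT]$. Averaging it over a further polynomial list of seeds gives $\hat c$ to accuracy $\omega$.

We choose the lists so long that the total probability of an inaccurate estimate is at most $2^{-\mathcal L-1}$.

*Correctness.* When the estimates are accurate, Theorem 1 shows that $\sigma^R$ is safe and has cost at most $2bN$. Lemma 2 proves (a).

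For (b), Lemma 3 and Markov's inequality show that each $\theta$ has $c^+_\theta(v_0)\le10bN$ with probability at least $1/2$. The probability that some initial node has no such $\theta$ in the list is at most $2^{\mathcal L}2^{-2\mathcal L-1}$. Otherwise the selected function has cost at most $10bN+2\omega\le11bN$, and Lemma 2 applies again.

*Running time.* One step of a plan of $\sigma^l$ needs polynomial work, together with the values of $y_0,\dots,y_{l-1}$ at the current node, its successors and the current anchor. So one evaluation of $y_l$ needs polynomial work and polynomially many evaluations of earlier estimates.

Step IV adds a fixed number of further levels of the same kind. With signals, $\hat z$ and $\hat c$ depend on a history only through the selected move. An average over the next signal therefore has at most $R+1$ terms. The statistics $W^k$, $U$ and $L^k$ are rational numbers of polynomial length.

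The recursion thus has depth $R+O(1)$ and polynomial branching. Since $R$ is polynomial in $1/\epsilon$ alone, the time is at most $\mathcal L^{\epsilon^{-K}}$ for a suitable $K$. ∎

**Theorem 3.** *Fix $N$ and $M$. There are a constant $K$ and a randomized algorithm with the following property. Let a finite model satisfy Assumption A, and let $\mathcal L\ge\max\{T,2\}$ be the binary length of its data for the first $T$ periods. In time $\mathcal L^{\epsilon^{-K}}$, and with probability at least $1-2^{-\mathcal L}$, the algorithm computes:*

*(a) an $\epsilon$-Nash equilibrium with public signals for the probability criterion;*

*(b) under Assumption B, an $\epsilon$-Nash equilibrium without signals.*

*The equilibrium inequality holds for all initial states and goal vectors simultaneously. Once the initial goals have been rounded, the mixed actions at any history are computed within the same time bound.*

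*Proof.* Take the layered game of Proposition 1, with the value of $\nu$ that corresponds to accuracy $\epsilon/2$. Its size and the running time of its subroutine are polynomial in $\mathcal L$ and $1/\epsilon$. Apply Theorem 2 with accuracy $\epsilon/2$, and then Proposition 1(a). For (b), note that $\epsilon^3/(300N)^2\le(\epsilon/2)^3/(100N)^2$. ∎

**Remark 1.** If the players can talk in public, they can generate the signals themselves, by the jointly controlled lotteries of Aumann and Maschler [3]. Before each period, two players simultaneously announce uniform $m$-bit strings. The signal is their sum modulo two, which remains uniform under any unilateral deviation. Theorem 3(a) thus also gives an $\epsilon$-Nash equilibrium of the game with public cheap talk.

**Remark 2.** A bound on the number of actions is to be expected. Under the exponential time hypothesis for PPAD, constant accuracy needs superpolynomial time already in one-period two-player games with many actions [15]. We do not know whether Theorem 3(b) holds without Assumption B.

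## 7. Examples

**Example 1 (energy trading).** Consider a variant of the system in [6]. A fixed number of firms operate storage units, and each has at most $M$ trading options per period. The state consists of the storage levels and an observed weather variable with finitely many values, whose transition law $q_n$ does not depend on the actions. Revenues are rational and may vary with time. In each period the system shuts down with probability at least $\beta$. Each firm wants to meet a revenue goal before shutdown.

Assumption A holds with $T=\lceil\beta^{-1}\ln(4/\epsilon)\rceil$. For fixed $\epsilon$, Theorem 3(a) gives a running time polynomial in the number of states, in $1/\beta$, and in the number of digits of the data.

The probability of any non-target successor is at most the probability of its weather component. So Assumption B holds whenever all entries of $q_n$ are at most $\epsilon^3/(300N)^2$. The weather may affect both storage and revenues.

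**Example 2 (the set of equilibrium payoffs is hard to approximate).** Let $c_0,\dots,c_{T-1}$ and $J$ be positive integers. In period $n$, player 1 awards $c_n$ either to himself or to player 2. The state enters $D$ at time $T$. The goals are $J$ and $\sum_nc_n-J$.

Both goals are met exactly when the share of player 1 equals $J$. If some subset of the $c_n$ has sum $J$, there is a Nash equilibrium with payoff $(1,1)$. Otherwise $F^1+F^2\le1$ under every multipolicy, with or without signals. It is therefore NP-hard to approximate the largest total equilibrium payoff within an additive error smaller than $1/2$.

Unless P = NP, a polynomial algorithm thus cannot proceed by approximating the whole set of equilibrium payoffs, as in the recursive method of [1]. Algorithm A maintains a single plan at each node and never computes that set.
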